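\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Splitting along the sieve:\\ a short proof of oracle efficiency for EP-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the efficient plug-in (EP) learner of van der Laan, Carone and Luedtke is oracle-efficient: its distance from the minimizer of the oracle one-step risk estimator is negligible relative to the error of that minimizer. The obstacle is that the learner adjusts its outcome regression on the full sample. The original proof handles this with maximal inequalities for products of function classes, followed by a peeling argument. We avoid both by splitting the difference between the two empirical risks along the sieve before any empirical process is formed. The proof consists of three short lemmas and rests on standard empirical process facts. It yields the original theorems on risk efficiency, convergence rate and oracle efficiency at full strength, and shows that their condition on the Lebesgue constant of the sieve is unnecessary.
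\end{abstract}

\section{Introduction}

\subsection{Background}

Heterogeneous causal contrasts, such as the conditional average treatment effect and the conditional relative risk, minimize risks that depend on an unknown outcome regression. Orthogonal learners estimate them by minimizing a debiased estimate of the risk \citep{NW21,FS23,K23}. Debiasing reduces sensitivity to nuisance estimation, but it can make the loss nonconvex and the pseudo-outcomes extreme.

The EP-learner of \citet{VCL24}, hereafter VCL, moves the correction into the outcome regression. It adjusts a cross-fitted regression along a sieve and then minimizes the resulting plug-in risk. Related adjustments were proposed by \citet{LSVC17} and \citet{VM23}. The main theorem of VCL states that, under empirical risk minimization (ERM), the EP-learner is asymptotically equivalent to the orthogonal learner that knows the true nuisance functions.

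The adjustment uses every observation, so the usual sample-splitting argument does not apply. VCL instead bound empirical processes indexed by products of two classes, an infinite-dimensional class of candidate contrasts and a growing class of adjusted regressions. For this they derive local maximal inequalities that mix two kinds of entropy, building on \citet{vdG14}. They assemble the resulting bounds into a modulus of continuity and conclude by peeling. The argument takes seventeen lemmas.

\subsection{Our contributions}

The estimator and the original theorems are due to VCL. Our contribution is a simpler proof, which has three steps:
\begin{enumerate}[label=(\roman*)]
\item against functions in the sieve, the score equations turn the difference between the two empirical risks into a second-order term with finitely many parameters, which a standard VC inequality controls;
\item against the sieve approximation error, Cauchy--Schwarz in the empirical norm removes the adjusted regression and leaves only centered noise;
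\item a midpoint inequality and the Donsker theorem convert the comparison of risks into a comparison of minimizers.
\end{enumerate}
The adjusted regression and the infinite-dimensional class never index the same empirical process. Section~\ref{sec:theory} states the results, and the appendices contain the complete proofs.

\section{Problem setup}

\subsection{Data structure and notation}

Let $O_1,\dots,O_n$ be independent copies of $O=(W,A,Y)\sim P_0$. Here $W$ is a covariate vector, $Y$ is a bounded outcome, and the treatment $A$ takes values in a set $\cA$ that is finite, as the overlap condition of VCL requires. Write $\mu_0(a,w)=E_0(Y\mid A=a,W=w)$ and $\pi_0(a\mid w)=P_0(A=a\mid W=w)$.

The empirical measure is $P_n$. The norms of $L^2(P_0)$, $L^2(P_n)$ and $L^\infty(P_0)$ are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_\infty$. We write $N$ for covering numbers and $N_\infty$ for those in $\|\cdot\|_\infty$. We adopt the usual separability conventions, so that suprema are measurable and essential bounds hold for all members of a class outside a single null set.

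\subsection{Statistical goal}

Fix constants $c_{a,m}$, functions $g_1,g_2$ with Lipschitz derivatives, and twice continuously differentiable functions $h_1,h_2$. For $m\in\{1,2\}$, put
\[
G_{m,\mu}(w)=\sum_{a\in\cA}c_{a,m}\,g_m(\mu(a,w)),\qquad H_{m,\mu}(a,w)=c_{a,m}\,\dot g_m(\mu(a,w)).
\]
For $\theta$ in a convex class $\cF$ of functions of $W$, the loss and its debiasing term are the following functions of $O$:
\[
L_\mu(\theta)=\sum_{m=1}^2G_{m,\mu}\,h_m(\theta),\qquad
\Delta_{\pi,\mu}(\theta)=\sum_{m=1}^2\frac{H_{m,\mu}}{\pi}(Y-\mu)\,h_m(\theta).
\]
The target $\theta_0$ minimizes $R_0(\theta)=P_0L_{\mu_0}(\theta)$ over the $L^2$ closure of $\cF$. VCL assume that the loss is strongly convex, say with constant $\kappa>0$. We use only the following consequence, obtained by adding the strong convexity inequalities at a midpoint and integrating:
\begin{equation}\label{eq:convex}
R_0(\theta)+R_0(\theta')-2R_0\Bigl(\frac{\theta+\theta'}2\Bigr)\ \ge\ \frac\kappa4\,\|\theta-\theta'\|^2
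\qquad\text{for all }\theta,\theta'\in\cF.
\end{equation}
The oracle one-step risk estimator and the oracle learner are
\[
R_{n,0}(\theta)=P_n\{L_{\mu_0}(\theta)+\Delta_{\pi_0,\mu_0}(\theta)\},\qquad
\theta_{n,0}\in\argmin_{\theta\in\cF}R_{n,0}(\theta).
\]
The influence function of $R_{n,0}(\theta)$ is $D_{0,\theta}=L_{\mu_0}(\theta)+\Delta_{\pi_0,\mu_0}(\theta)-R_0(\theta)$.

\subsection{The EP-learning algorithm}

Divide the sample into a fixed number $J$ of folds of comparable size. Let $\pi_{n,j}$ and $\mu_{n,j}$ be nuisance estimators computed from the $j$th training sample, that is, from the data outside fold $j$. Let $\cH_k$ be the span of $k=k(n)$ deterministic functions of $W$. The adjusted regressions are
\begin{equation}\label{eq:adjust}
\mu_{n,j}^*=\Lambda\Bigl\{\Lambda^{-1}(\mu_{n,j})+H_{1,\mu_{n,j}}\widehat\psi_1+H_{2,\mu_{n,j}}\widehat\psi_2\Bigr\},
\qquad \widehat\psi_1,\widehat\psi_2\in\cH_k,
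\end{equation}
where $\Lambda$ is the identity or the logistic function. The pair $(\widehat\psi_1,\widehat\psi_2)$ is fitted on the pooled sample by linear or logistic regression, respectively, with weights $1/\pi_{n,j}$.

We usually omit the index $j$. Under $P_n$, each observation is then paired with the estimators of its own fold. The score equations of the pooled regression read
\begin{equation}\label{eq:score}
P_n\Bigl\{\frac{H_{m,\mu_n}}{\pi_n}(Y-\mu_n^*)\,\psi\Bigr\}=0
\qquad\text{for all }\psi\in\cH_k,\ m\in\{1,2\}.
\end{equation}
The EP risk estimator and the ERM-based EP-learner are
\[
R_n^*(\theta)=P_nL_{\mu_n^*}(\theta),\qquad \theta_n^*\in\argmin_{\theta\in\cF}R_n^*(\theta).
\]
As in VCL, the fitted regression and the two minimizers are assumed to exist. Neither empirical risk needs to be convex.

\section{Theoretical guarantees for empirical risk minimization}\label{sec:theory}

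\subsection{Efficiency of the EP risk estimator}

Let $\cH=\{h_m(\theta):\theta\in\cF,\ m\in\{1,2\}\}$. For exponents $\beta,\gamma>0$, define
\[
t_n=(k\log n/n)^{1/2},\qquad r_n=n^{-\beta/(2\beta+1)}+t_n,\qquad s_n=n^{-\gamma/(2\gamma+1)}.
\]
We use the following conditions, numbered as in VCL.
\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,series=cond]
\item\label{C1} \emph{Positivity and boundedness.} There are $\eta>0$ and $M<\infty$ such that, with probability tending to one, $\pi_0,\pi_{n,j}\in[\eta,1]$ and $|\mu_{n,j}|,|\mu_{n,j}^*|\le M$ for all $j$, all $a\in\cA$ and almost every $w$.
\item\label{C2} \emph{Nuisance rates.} For every $j$,
\[
\|\pi_{n,j}-\pi_0\|=O_p(s_n),\quad \|\mu_{n,j}-\mu_0\|=O_p(n^{-\beta/(2\beta+1)}),\quad \|\mu_{n,j}^*-\mu_0\|=O_p(r_n).
\]
Here $4\beta\gamma>1$, and $\beta>1/2$ unless $g_1$ and $g_2$ are both affine.
\item\label{C3} \emph{Sieve approximation.} $\sup_{\phi\in\cH}\inf_{\psi\in\cH_k}\|\phi-\psi\|_\infty=O(k^{-\rho})$ for some $\rho>1/2$.
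\item\label{C4} \emph{Action space.} $\cF$ is convex and uniformly bounded, and there are $\alpha>1/2$ and $C>0$ such that $\int_0^\delta\{\log N_\infty(u,\cF)\}^{1/2}du\le C\delta^{1-1/(2\alpha)}$ for all $\delta>0$.
\end{enumerate}
Each condition is implied by its counterpart in VCL. Our \ref{C3} is only part (b) of theirs. In particular, we omit their part (a), which bounds the Lebesgue constant of the $L^2$ projection onto $\cH_k$ by a multiple of $(\log k)^\nu$. All results use their upper bound on the sieve dimension:
\begin{equation}\label{eq:growth}
k\log n=o\bigl(n^{2c/(2c+1)}\bigr),\qquad c=\min\{\beta,\gamma,1/2\}.
\end{equation}

\begin{theorem}[Efficiency of the risk estimator]\label{thm:risk}
Assume \ref{C1}--\ref{C4}, \eqref{eq:growth}, and $n^{1/\{2\rho(2\beta+1)\}}/k\to0$. Then
\[
\sup_{\theta\in\cF}|P_n\Delta_{\pi_n,\mu_n^*}(\theta)|=o_p(n^{-1/2}),\qquad
\sup_{\theta\in\cF}|R_n^*(\theta)-R_{n,0}(\theta)|=o_p(n^{-1/2}).
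\]
Moreover, $n^{1/2}(R_n^*-R_0)$ converges weakly in $\ell^\infty(\cF)$ to a tight centered Gaussian process with covariance $P_0(D_{0,\theta}D_{0,\theta'})$.
\end{theorem}

This contains Theorem~2 of VCL, whose lower bound on $k$ has an extra factor $(\log n)^{\nu/\rho}$.

\subsection{Convergence rate and oracle efficiency of the EP-learner}

To compare the minimizers, VCL impose one further condition.
\begin{enumerate}[resume*=cond]
\item\label{C5} \emph{Norm coupling.} There is $C>0$ such that $\|f\|_\infty\le C\|f\|^{1-1/(2\alpha)}$ for all $f\in\cF-\cF$.
\end{enumerate}

\begin{theorem}[Distance to the oracle learner]\label{thm:rate}
Assume \ref{C1}--\ref{C5} and \eqref{eq:growth}, and let
\[
\tau_n^2=r_n\min\{r_n,k^{-\rho}\}+n^{-1/2}k^{-\rho\{1-1/(2\alpha)\}}.
\]
Then $\|\theta_n^*-\theta_{n,0}\|=O_p(\tau_n)+o_p(n^{-\alpha/(2\alpha+1)})$.
\end{theorem}

Theorem~4 of VCL has $\min\{a_n,b_n\}$ in place of $\tau_n^2$, where $\nu\ge0$ and
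\begin{align*}
a_n&=(\log n)^{2\nu}\bigl[r_nk^{-\rho}+n^{-1/2}k^{-\rho\{1-1/(2\alpha)\}}\bigr],\\
b_n&=n^{-2\beta/(2\beta+1)}+t_n^2+(\log n)^{2\nu}n^{-1/2}k^{-\rho\{1-1/(2\alpha)\}}.
\end{align*}
Since $\tau_n^2\le\min\{a_n,2b_n\}$ for $n\ge3$, Theorem~\ref{thm:rate} contains that result. The main theorem also requires that the oracle learner converge no faster than its nominal rate.
\begin{enumerate}[resume*=cond]
\item\label{C6} \emph{Tight oracle rate.} $n^{-\alpha/(2\alpha+1)}=O(E\|\theta_{n,0}-\theta_0\|)$.
\end{enumerate}

\begin{theorem}[Oracle efficiency]\label{thm:oracle}
Assume \ref{C1}--\ref{C6} and \eqref{eq:growth}. If $\tau_n^2\,n^{2\alpha/(2\alpha+1)}\to0$, and in particular if $a_n\,n^{2\alpha/(2\alpha+1)}\to0$, then
\[
\|\theta_n^*-\theta_{n,0}\|=o_p\bigl(E\|\theta_{n,0}-\theta_0\|\bigr).
\]
\end{theorem}

This contains Theorem~5 of VCL. They also assume $\rho=\alpha$, $\gamma>1/2$ and $\beta>2\alpha/(4\alpha^2+1)$, which ensures that an admissible $k$ exists. To see this, take $k=\lceil n^{2c/(2c+1)}/\log^2n\rceil$. Then \eqref{eq:growth} holds, and $a_n$ is at most $n^{-(2\alpha+1)c/(2c+1)}$ up to logarithmic factors. The inequality $(2\alpha+1)c/(2c+1)>2\alpha/(2\alpha+1)$ is equivalent to $c>2\alpha/(4\alpha^2+1)$, which holds because $2\alpha/(4\alpha^2+1)<1/2$.

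\subsection{Discussion and related literature}

The difference $R_{n,0}(\theta)-R_n^*(\theta)$ is linear in the functions $h_m(\theta)$. VCL first insert the one-step risk estimator based on $(\pi_n,\mu_n^*)$, and they split along the sieve only within its debiasing term. The comparison of that estimator with $R_{n,0}$ must then be made jointly over $\cF$ and the adjusted regressions. We split the whole difference instead, and this costs nothing. On the sieve, the VC bound has order $(r_n+s_n)t_n$, which \eqref{eq:growth} makes $o(n^{-1/2})$. Off the sieve, Cauchy--Schwarz gives $r_nk^{-\rho}$, a term already present in $a_n$.

Several ingredients are borrowed. Combining score equations with sieve approximation is classical \citep{S97} and underlies the analyses of both VCL and \citet{VM23}. The VC description of the adjusted regressions and the basic inequality between the two minimizers appear in VCL. Norm couplings such as \ref{C5} were used for orthogonal learning by \citet{NW21}. Midpoint arguments are standard in convex risk minimization \citep{BJM06}. Lemma~\ref{lem:curv} divides a remainder by the size of the increment and then applies equicontinuity, which adapts the stochastic differentiability device of \citet{P85}.

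More recently, \citet{vdL26} obtained oracle rates for general ERM with nuisances fitted in sample, again through localized maximal inequalities for empirical inner products. \citet{PDKV24} extend EP-learning to missing outcomes. We know of no other proof of the three theorems of VCL treated here.

\section{Conclusion}

The dependence created by the full-sample adjustment can be confined to a problem with $O(k)$ parameters. As a result, oracle efficiency holds for any sieve with good uniform approximation properties, whatever its Lebesgue constant. The proof also needs no bound on the fitted coefficients. Like VCL, we treat a deterministic sieve dimension and take the rate of $\mu_n^*$ in \ref{C2} as a hypothesis. Cross-validated choices of $k$ are not covered.

\begin{thebibliography}{99}\small

\bibitem[Bartlett et~al.(2006)]{BJM06}
P.~L. Bartlett, M.~I. Jordan and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101:138--156, 2006.

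\bibitem[Chernozhukov et~al.(2014)]{CCK14}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics}, 42:1564--1597, 2014.

\bibitem[Foster and Syrgkanis(2023)]{FS23}
D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 51:879--908, 2023.

\bibitem[Kennedy(2023)]{K23}
E.~H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electronic Journal of Statistics}, 17:3008--3049, 2023.

\bibitem[Luedtke et~al.(2017)]{LSVC17}
A.~R. Luedtke, O.~Sofrygin, M.~J. van der Laan and M.~Carone. Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459, 2017.

\bibitem[Nie and Wager(2021)]{NW21}
X.~Nie and S.~Wager. Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika}, 108:299--319, 2021.

\bibitem[Pollard(1985)]{P85}
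D.~Pollard. New ways to prove central limit theorems. \emph{Econometric Theory}, 1:295--313, 1985.

\bibitem[Pryce et~al.(2024)]{PDKV24}
M.~Pryce, K.~Diaz-Ordaz, R.~H. Keogh and S.~Vansteelandt. Causal machine learning for heterogeneous treatment effects in the presence of missing outcome data. arXiv:2412.19711, 2024.

\bibitem[Shen(1997)]{S97}
X.~Shen. On methods of sieves and penalization. \emph{Annals of Statistics}, 25:2555--2591, 1997.

\bibitem[van de Geer(2014)]{vdG14}
S.~van de Geer. On the uniform convergence of empirical norms and inner products, with application to causal inference. \emph{Electronic Journal of Statistics}, 8:543--574, 2014.

\bibitem[van der Laan(2026)]{vdL26}
L.~van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

\bibitem[van der Laan et~al.(2024)]{VCL24}
L.~van der Laan, M.~Carone and A.~Luedtke. Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972, 2024. Numbering refers to the revised version.

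\bibitem[van der Vaart(1998)]{vdV98}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vansteelandt and Morzywo{\l}ek(2023)]{VM23}
S.~Vansteelandt and P.~Morzywo{\l}ek. Orthogonal prediction of counterfactual outcomes. arXiv:2311.09423, 2023.

\end{thebibliography}

\appendix

\section{Preliminaries for proofs}

\subsection{Notation and conventions}

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$. We work on the event in \ref{C1}. When we condition on the $j$th training sample, we restrict it only by the bounds on $\pi_{n,j}$ and $\mu_{n,j}$, so the observations in fold $j$ remain i.i.d. The operations $P_0$, $\|\cdot\|$ and $E_0(\cdot\mid W)$ hold all fitted functions fixed and are applied fold by fold.

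Put $p=1/(2\alpha)\in(0,1)$ and $e_n=k^{-\rho}$. Covering numbers are monotone, so \ref{C4} gives
\begin{equation}\label{eq:entropy}
\log N_\infty(u,\cF)\lesssim u^{-2p}\qquad(u>0).
\end{equation}
Let $\iota=0$ if $g_1$ and $g_2$ are affine, and $\iota=1$ otherwise. Then
\begin{equation}\label{eq:rates}
(r_n+s_n)t_n+r_ns_n+\iota r_n^2=o(n^{-1/2}).
\end{equation}
Indeed, \eqref{eq:growth} says that $t_n=o(n^{-1/2+c/(2c+1)})$. Hence $t_n=o(n^{-1/4})$ and $r_n+s_n\lesssim n^{-c/(2c+1)}$, which handles the first term. For the second, $4\beta\gamma>1$ is equivalent to $\beta/(2\beta+1)+\gamma/(2\gamma+1)>1/2$. For the third, $\iota=1$ implies $\beta>1/2$.

\subsection{Standard empirical process bounds}

\begin{enumerate}[label=\textbf{T\arabic*)},ref=T\arabic*]
\item\label{T1} \emph{VC inequality} \citep[Corollary~5.1]{CCK14}. Suppose that $\cV$ is bounded by a constant and that $\sup_Q\log N(u,\cV,L^2(Q))\lesssim k\log(2/u)$ for $0<u\le1$, where $Q$ ranges over finitely supported distributions. Then, for every $\sigma\ge t_n$,
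\[
E\sup_{v\in\cV:\,\|v\|\le\sigma}|(P_n-P_0)v|\lesssim\sigma t_n .
\]
The entropy hypothesis holds for bounded subsets of $\{\Lambda(v_0+v):v\in V\}$, where $v_0$ is fixed, $V$ is a vector space of dimension at most $2k$, and $\Lambda$ is continuous and strictly increasing. Such a class has VC-subgraph index at most $2k+2$ \citep[Lemmas~2.6.15 and~2.6.18, Theorem~2.6.7]{VW96}. By taking products of nets, the hypothesis passes to pointwise Lipschitz functions of a fixed number of these classes.

\item\label{T2} \emph{Dudley's inequality} \citep[Corollary~2.2.8, with Hoeffding's inequality]{VW96}. Let $\xi_1,\dots,\xi_n$ be independent, centered and bounded by a constant. Let $T\subset\mathbb R^n$ be a fixed set on which $\|x\|_n=(n^{-1}\sum_ix_i^2)^{1/2}\le\sigma$. Then
\[
E\sup_{x\in T}\Bigl|\frac1n\sum_{i=1}^n\xi_ix_i\Bigr|\lesssim n^{-1/2}\int_0^\sigma\{1+\log N(u,T,\|\cdot\|_n)\}^{1/2}\,du .
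\]

\item\label{T3} \emph{Donsker's theorem} \citep[Theorem~19.5 and Lemma~19.24]{vdV98}. A fixed bounded class satisfying the entropy bound \eqref{eq:entropy} is $P_0$-Donsker. For any random members $v_n$ of such a class, $(P_n-P_0)v_n$ is $O_p(n^{-1/2})$, and it is $o_p(n^{-1/2})$ if $\|v_n\|=o_p(1)$.
\end{enumerate}

\section{Statement and proofs of technical lemmas}

Both quantities that we need to bound have the form
\begin{equation}\label{eq:linear}
\sum_{m=1}^2P_n\{X_m\,h_m(\theta)\},\qquad X_m=\xi_m-U_m,\qquad E_0(\xi_m\mid W)=0.
\end{equation}
The two cases are
\begin{align*}
&\text{(I)}\quad R_{n,0}(\theta)-R_n^*(\theta):&
\xi_m&=\frac{H_{m,\mu_0}}{\pi_0}(Y-\mu_0),&
U_m&=G_{m,\mu_n^*}-G_{m,\mu_0};\\
&\text{(II)}\quad P_n\Delta_{\pi_n,\mu_n^*}(\theta):&
\xi_m&=\frac{H_{m,\mu_0}}{\pi_n}(Y-\mu_0),&
U_m&=\xi_m-\frac{H_{m,\mu_n^*}}{\pi_n}(Y-\mu_n^*).
\end{align*}
Case (II) is needed only for the first claim of Theorem~\ref{thm:risk}. In this appendix we assume \ref{C1}--\ref{C4} and \eqref{eq:growth}. The first two lemmas hold in either case and for either $m$, and we omit $m$ from $X_m$, $\xi_m$ and $U_m$.

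\begin{lemma}[On the sieve]\label{lem:on}
We have $\|U\|_n=O_p(r_n)$ and
\[
\sup_{\psi\in\cH_k:\,\|\psi\|_\infty\le1}|P_n(X\psi)|=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $S=H_{m,\mu_n}(Y-\mu_n^*)/\pi_n$. By \eqref{eq:score}, $P_n(X\psi)=P_n\{(X-S)\psi\}$. It therefore suffices to bound $P_{n,j}U^2$ and $P_{n,j}\{(X-S)\psi\}$ for each $j$, where $P_{n,j}$ is the empirical measure of fold $j$. Fix $j$ and define functions of $w$ by
\[
d_\mu=\max_{a\in\cA}\bigl(|\mu_n^*-\mu_0|+|\mu_n-\mu_0|\bigr)(a,\cdot),\qquad
d_\pi=\max_{a\in\cA}|\pi_n-\pi_0|(a\mid\cdot).
\]
Positivity and \ref{C2} give $\|d_\mu\|=O_p(r_n)$ and $\|d_\pi\|=O_p(s_n)$. We claim that
\begin{equation}\label{eq:pointwise}
|U|\lesssim d_\mu,\qquad |X-S|\lesssim d_\mu+d_\pi,\qquad
|E_0(X-S\mid W)|\lesssim d_\mu(d_\pi+\iota d_\mu).
\end{equation}
The first two bounds hold because $U$ and $X-S$ are Lipschitz in the values of the estimated nuisances, $U$ vanishes when $\mu_n^*=\mu_0$, and $X-S$ vanishes when all three estimates are correct. For the third, $E_0(X-S\mid W)$ equals
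\begin{align*}
&\sum_{a\in\cA}c_{a,m}\Bigl\{\frac{\pi_0}{\pi_n}\dot g_m(\mu_n)-\dot g_m(\widetilde\mu)\Bigr\}(\mu_n^*-\mu_0)&&\text{in case (I)},\\
&\sum_{a\in\cA}c_{a,m}\frac{\pi_0}{\pi_n}\bigl\{\dot g_m(\mu_n)-\dot g_m(\mu_n^*)\bigr\}(\mu_n^*-\mu_0)&&\text{in case (II)}.
\end{align*}
Here all functions are evaluated at $(a,W)$, and $\widetilde\mu$ is a point between $\mu_0$ and $\mu_n^*$ given by the mean value theorem. The bound follows because $\dot g_m$ is Lipschitz, and is constant when $\iota=0$.

Now condition on the $j$th training sample. Let $\mathcal M$ consist of all functions of the form \eqref{eq:adjust}, with arbitrary elements of $\cH_k$ in place of $\widehat\psi_1,\widehat\psi_2$, that are bounded by $M$. This class is nonrandom and contains $\mu_{n,j}^*$. Replace $\mu_n^*$ by a general $\mu\in\mathcal M$ in $U^2$ and $(X-S)\psi$, where $\psi\in\cH_k$ and $\|\psi\|_\infty\le1$. The resulting functions are bounded and pointwise Lipschitz in $\psi$ and $\{\mu(a,\cdot):a\in\cA\}$, so \ref{T1} applies to them on fold $j$.

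At $\mu=\mu_{n,j}^*$, \eqref{eq:pointwise} gives $\|U^2\|\lesssim\|U\|=O_p(r_n)$ and $\sup_\psi\|(X-S)\psi\|=O_p(r_n+s_n)$. Write $P_{n,j}=P_0+(P_{n,j}-P_0)$. Bound the first part by \eqref{eq:pointwise} and Cauchy--Schwarz. Bound the second by \ref{T1} and Markov's inequality, taking $\sigma$ to be a large multiple of $r_n$ or of $r_n+s_n$. This gives
\begin{align*}
P_{n,j}U^2&=O_p(r_n^2)+O_p(r_nt_n),\\
\sup_\psi|P_{n,j}\{(X-S)\psi\}|&=O_p(r_ns_n+\iota r_n^2)+O_p\{(r_n+s_n)t_n\}.
\end{align*}
The lemma follows from $t_n\le r_n$ and \eqref{eq:rates}.
\end{proof}

The next lemma extends this bound to $\Phi=\{\phi_1-\phi_2:\phi_1,\phi_2\in\cH\cup\{0\}\}$.

\begin{lemma}[Off the sieve]\label{lem:off}
For all $\phi\in\Phi$, with $o_p$ and $O_p$ terms that do not depend on $\phi$,
\[
|P_n(X\phi)|\le o_p(n^{-1/2})\,\|\phi\|_\infty+O_p(r_n)\min\{e_n,\|\phi\|_n\}+O_p(n^{-1/2}e_n^{1-p}).
\]
\end{lemma}

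\begin{proof}
The functions $h_m$ are Lipschitz on the range of $\cF$, so $\Phi$ satisfies \eqref{eq:entropy}. Take a minimal $e_n$-net of $\Phi$ in $\|\cdot\|_\infty$, replace each center by a sieve approximant from \ref{C3}, and add the zero function. We obtain a set $\Psi\subset\cH_k$ with $\log|\Psi|\lesssim e_n^{-2p}$ that approximates every element of $\Phi$ uniformly to within $O(e_n)$.

Given $\phi$, let $\psi=0$ if $\|\phi\|_n\le e_n$. Otherwise let $\psi$ be a nearest element of $\Psi$ in $\|\cdot\|_\infty$, and note that then $e_n<\|\phi\|_n\le\|\phi\|_\infty$. In both cases
\[
\|\psi\|_\infty\lesssim\|\phi\|_\infty,\qquad \|\phi-\psi\|_n\lesssim\min\{e_n,\|\phi\|_n\}.
\]
Since $X=\xi-U$, Cauchy--Schwarz gives
\[
|P_n(X\phi)|\le|P_n(X\psi)|+\|U\|_n\|\phi-\psi\|_n+|P_n\{\xi(\phi-\psi)\}|.
\]
Lemma~\ref{lem:on} bounds the first two terms as claimed.

For the third, consider the contribution of fold $j$. Condition on its training sample and on $W_1,\dots,W_n$. The values of $\xi$ in fold $j$ are then independent, centered and bounded, and we set the other values to zero. The residuals $\phi-\psi$ form a fixed subset of $\Phi-\Psi$. This subset has $\|\cdot\|_n$-radius at most a constant $K$ times $e_n$, and its entropy at scale $u$ is $O(u^{-2p}+e_n^{-2p})$. By \ref{T2}, the conditional expectation of the supremum over $\phi$ is at most a constant times
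\[
n^{-1/2}\int_0^{Ke_n}(u^{-p}+e_n^{-p})\,du\lesssim n^{-1/2}e_n^{1-p}.
\]
Apply Markov's inequality and sum over the $J$ folds.
\end{proof}

The last lemma involves no estimated nuisance. We use the convention $0/0=0$.

\begin{lemma}[Second differences]\label{lem:curv}
Let $\omega$ be a fixed bounded function of $O$, let $h$ be twice continuously differentiable, and put $Q_h(x,y)=h(x)+h(y)-2h\{(x+y)/2\}$. For any random $\theta_n,\theta_n'\in\cF$, the ratio
\[
(P_n-P_0)\{\omega\,Q_h(\theta_n,\theta_n')\}\big/\|\theta_n-\theta_n'\|_\infty
\]
is $O_p(n^{-1/2})$. It is $o_p(n^{-1/2})$ if $\|\theta_n-\theta_n'\|=o_p(1)$.
\end{lemma}

\begin{proof}
On bounded sets, $|\nabla Q_h(x,y)|\lesssim|x-y|$ and $|Q_h(x,y)|\lesssim(x-y)^2$. Take two pairs in $\cF^2$ with $\|\theta_1-\theta_2\|_\infty\le u$ and $\|\theta_1'-\theta_2'\|_\infty\le u$. Write $q_i=Q_h(\theta_i,\theta_i')$ and $\ell_i=\|\theta_i-\theta_i'\|_\infty$, labelled so that $0\le\ell_1-\ell_2\le2u$. On the segment joining the two pairs we have $|x-y|\le\ell_1$, so $|q_1-q_2|\lesssim\ell_1u$. Also $|q_2|\lesssim\ell_2^2$. Hence
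\[
\Bigl|\frac{q_1}{\ell_1}-\frac{q_2}{\ell_2}\Bigr|\le\frac{|q_1-q_2|}{\ell_1}+\frac{|q_2|(\ell_1-\ell_2)}{\ell_1\ell_2}\lesssim u.
\]
The functions $\omega\,Q_h(\theta,\theta')/\|\theta-\theta'\|_\infty$ therefore form a Lipschitz image of $\cF^2$ in the supremum norm, and so satisfy \eqref{eq:entropy}. Each is bounded pointwise by a constant times $|\theta-\theta'|$. Both claims follow from \ref{T3}.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Apply Lemma~\ref{lem:off} to \eqref{eq:linear} with $\phi=h_m(\theta)$, in both cases. Each supremum in the theorem is at most $o_p(n^{-1/2})+O_p(r_ne_n+n^{-1/2}e_n^{1-p})$. The lower bound on $k$ and $\rho>1/2$ give $e_n\to0$ and
\[
n^{1/2}r_ne_n=n^{1/\{2(2\beta+1)\}}k^{-\rho}+k^{1/2-\rho}(\log n)^{1/2}\to0.
\]
Thus both suprema are $o_p(n^{-1/2})$. Finally, $n^{1/2}(R_{n,0}-R_0)$ is the empirical process indexed by $\{L_{\mu_0}(\theta)+\Delta_{\pi_0,\mu_0}(\theta):\theta\in\cF\}$. This class is a bounded Lipschitz image of $\cF$, so it is Donsker by \ref{T3}. Slutsky's lemma gives the weak limit.
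\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We use case (I) of \eqref{eq:linear}. Put
\[
f=\theta_n^*-\theta_{n,0},\qquad \phi_m=h_m(\theta_n^*)-h_m(\theta_{n,0}),\qquad
q=\sum_{m=1}^2(G_{m,\mu_0}+\xi_m)\,Q_{h_m}(\theta_n^*,\theta_{n,0}).
\]
Then $\phi_m\in\Phi$ and $|\phi_m|\lesssim|f|$. The midpoint $\bar\theta=(\theta_n^*+\theta_{n,0})/2$ lies in $\cF$. The optimality of $\theta_{n,0}$, and then that of $\theta_n^*$, gives
\begin{equation}\label{eq:basic}
\begin{aligned}
P_nq&=R_{n,0}(\theta_n^*)+R_{n,0}(\theta_{n,0})-2R_{n,0}(\bar\theta)\ \le\ R_{n,0}(\theta_n^*)-R_{n,0}(\theta_{n,0})\\
&\le(R_{n,0}-R_n^*)(\theta_n^*)-(R_{n,0}-R_n^*)(\theta_{n,0})\ =\ \sum_{m=1}^2P_n(X_m\phi_m).
\end{aligned}
\end{equation}
Define
\[
\zeta_n=\bigl\{|(P_n-P_0)q|+|(P_n-P_0)f^2|\bigr\}\big/\|f\|_\infty .
\]
Since $E_0(\xi_m\mid W)=0$, \eqref{eq:convex} gives $\kappa\|f\|^2/4\le P_0q\le P_nq+\zeta_n\|f\|_\infty$. By \eqref{eq:basic} and Lemma~\ref{lem:off}, there are a constant $K$ and a nonnegative $B_n=O_p(r_n)$ such that
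\[
\|f\|^2\le\{K\zeta_n+o_p(n^{-1/2})\}\|f\|_\infty+B_n\min\{e_n,\|f\|_n\}+O_p(n^{-1/2}e_n^{1-p}).
\]
The middle term is at most $\|f\|_n^2/2+B_n\min\{e_n,B_n\}$, and $\|f\|_n^2\le\|f\|^2+\zeta_n\|f\|_\infty$. Moving $\|f\|^2/2$ to the left side, we obtain
\begin{equation}\label{eq:master}
\|f\|^2\lesssim\{\zeta_n+o_p(n^{-1/2})\}\|f\|_\infty+O_p(\tau_n^2).
\end{equation}

Lemma~\ref{lem:curv} applies to each summand of $q$. It also applies to $f^2$, which equals $Q_h(\theta_n^*,\theta_{n,0})$ for $h(x)=2x^2$. Its first claim gives $\zeta_n=O_p(n^{-1/2})$. Since $\cF$ is bounded and $\tau_n\to0$, \eqref{eq:master} shows that $\|f\|=o_p(1)$. Its second claim then gives $\zeta_n=o_p(n^{-1/2})$. By \ref{C5}, \eqref{eq:master} becomes
\[
\|f\|^2\le o_p(n^{-1/2})\,\|f\|^{1-p}+O_p(\tau_n^2).
\]
One of the two terms on the right is at least $\|f\|^2/2$. Hence $\|f\|\le o_p(n^{-1/(2+2p)})+O_p(\tau_n)$, and $1/(2+2p)=\alpha/(2\alpha+1)$.
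\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Theorem~\ref{thm:rate} and the hypothesis on $\tau_n$ give $\|\theta_n^*-\theta_{n,0}\|=o_p(n^{-\alpha/(2\alpha+1)})$. By \ref{C6}, this is $o_p(E\|\theta_{n,0}-\theta_0\|)$.
\end{proof}

\end{document}
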